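# How Many Correlated Random Effects Does the REML-Based BIC Select?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the ordinary BIC, based on the restricted likelihood and minimized over all subsets of $q$ candidate random effects with unstructured covariance. The model is Gaussian, with $N$ observations, $s$ true random effects, and response covariances confined to a fixed spectral range. Suppose that $s$ is fixed, the true model is regular with bounded clusters, and the remaining covariates are independent, bounded, symmetric noise. Then BIC is consistent if and only if $q=o\{N^{(s+1)/2}(\log N)^{(1-s)/2}\}$. Past this threshold it admits false effects one at a time. For $q=N^\kappa$ with $2\kappa$ not an integer, it selects exactly $\max(s,\lfloor 2\kappa\rfloor)$ effects with probability tending to one. We find the limiting selection probabilities at every transition and the limiting law of the spurious variances and covariances. Bounds on the size and error of the selected model are proved for arbitrary designs.

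**Keywords:** BIC; Extreme values; Mixed-effects models; Restricted maximum likelihood

## 1. INTRODUCTION

An analyst who fits a mixed-effects model to clustered data must decide which coefficients vary between clusters. The decision is often left to the Bayesian information criterion (BIC), used directly or to tune a penalty. Lin, Pang, and Jiang (2013) tuned both stages of their procedure in this way, selecting random effects by penalized restricted maximum likelihood (REML) and fixed effects afterwards. In their simulations the random effects were identified more reliably than the fixed effects. This is curious, since covariance structure is usually considered the harder target. It leads us to ask how many irrelevant random effects their criterion can withstand, and what it selects when there are more.

Existing theory for mixed models does not settle this. Jiang and Rao (2003) and Pu and Niu (2006) gave sufficient conditions for the consistency of information criteria, and Delattre, Lavielle, and Poursat (2014) examined which sample size belongs in the penalty. Müller, Scealy, and Welsh (2013) surveyed the area. Many candidate random effects are allowed by Fan and Li (2012), Li et al. (2018), and Chen, Wang, and Yu (2026). Their guarantees concern penalized estimators with suitably chosen tuning parameters, and do not describe the minimizer of BIC.

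In linear regression, ordinary BIC becomes unreliable at about $\sqrt N$ candidates, which motivated heavier penalties (Chen and Chen 2008; Kim, Kwon, and Choi 2012). It is also known that unmodified criteria can resist overfitting when every added variable brings a diverging number of parameters (Yanagihara, Wakaki, and Fujikoshi 2015; Bai, Choi, and Fujikoshi 2018). For correlated random effects, the price of a variable depends on the model that it joins. The $r$th effect brings one variance and $r-1$ covariances, and costs $r\log N$. A search through $q$ noise covariates gains about $2\log q$ per effect. This suggests that selection stops by itself near $r=2\log q/\log N$. A similar balance determines the clique number of a random graph (Bollobás and Erdős 1976).

We prove that this happens and locate each step. Throughout, the response is Gaussian and the eigenvalues of its covariance are restricted to a fixed interval, but no limit is placed on model size. For arbitrary designs we bound the size and error of the selected model. Exact results are obtained for a fixed regular true model, bounded clusters, and independent, bounded, symmetric noise covariates. In that setting each true random effect raises the number of tolerable candidates by a factor of order $(N/\log N)^{1/2}$. For polynomially growing $q$, we obtain the asymptotic distribution of the number of false effects and, between transitions, of their fitted covariance parameters. The number of fixed effects may be proportional to $N$. If covariances are omitted from the fitted models, BIC instead selects polynomially many effects as soon as $q=N^\kappa$ with $\kappa>1/2$.

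The closest probabilistic work is that of Feng et al. (2022) on the largest eigenvalue among principal submatrices of a Gaussian matrix. They obtained a Gumbel limit and an eigenvector that is uniform on part of a sphere. We borrow their device of restricting sub-blocks before applying Poisson approximation. Similar restrictions describe the first-order limits of Dong et al. (2026). Our problem requires joint limits across model sizes for a likelihood ratio with non-Gaussian scores and a semidefinite constraint.

Section 2 defines the criterion, and Section 3 introduces coordinates for the false effects. The theorems appear in Section 4, followed by examples in Section 5 and remarks in Section 6. The Appendix contains the formal assumptions and all proofs.

## 2. BIC FOR RANDOM EFFECTS

### 2.1 Restricted Log-Likelihood

The data follow

$$y_i=X_i\beta+Z_ib_i+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

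with independent $b_i\sim N_q(0,D)$ and $\varepsilon_i\sim N_{n_i}(0,\sigma^2I)$. Let $N=\sum_i n_i$, and let the stacked matrix $X$ have rank $p<N$. For $\theta=(D,\sigma^2)$, the stacked response $y$ has covariance $V(\theta)=\operatorname{diag}(Z_iDZ_i^T+\sigma^2I)$. True values are $\theta_0=(D_0,\sigma_0^2)$ and $V_0$. The active set is $S_0=\{j:(D_0)_{jj}>0\}$, and we put

$$s=|S_0|,\qquad Q=q-s,\qquad \kappa=\log q/\log N.$$

Choose an $N\times(N-p)$ matrix $K$ with $K^TX=0$ and $K^TV_0K=I$. Then $Y=K^Ty$ is standard normal, and $P=KK^T$ satisfies $0\preceq P\preceq V_0^{-1}$. With $U(\theta)=K^TV(\theta)K$, the restricted log-likelihood $\ell^R$ satisfies

$$L(\theta):=2\{\ell^R(\theta)-\ell^R(\theta_0)\}=Y^T\{I-U(\theta)^{-1}\}Y-\log\det U(\theta).\tag{2}$$

We measure error by $\Delta(\theta)=\|U(\theta)-I\|_F^2$. Here $\|\cdot\|_F$, $\|\cdot\|$, and $|\cdot|$ denote the Frobenius, operator, and Euclidean norms.

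### 2.2 The Selection Criterion

The likelihood of a large model can be unbounded as $\sigma^2\to0$. We fix constants $0<v_-<v_+<\infty$ and use the parameter sets

$$\Theta_S=\{\theta:\ D\succeq0,\ D_{jj}=0\text{ for }j\notin S,\ \sigma^2\ge v_-,\ V(\theta)\preceq v_+I\}.$$

We always assume that $\theta_0\in\Theta_{S_0}$. On these sets, $\Delta$ is equivalent up to constants to the Kullback–Leibler discrepancy for $Y$. Define

$$\operatorname{BIC}(S)=-2\max_{\Theta_S}\ell^R+\{f(|S|)+1\}\log N,\qquad f(r)=r(r+1)/2.\tag{3}$$

This is the first-stage criterion of Lin, Pang, and Jiang (2013, Section 5.1), evaluated at the unpenalized fit on $S$. Let $\hat S$ be any minimizer over all $2^q$ subsets, and let $\hat\theta=(\hat D,\hat\sigma^2)$ be a corresponding fit. Adding $k$ effects to $S_0$ adds

$$\nu_k=ks+k(k+1)/2$$

parameters.

## 3. STANDARDIZED COORDINATES FOR INACTIVE EFFECTS

The exact results use Assumptions 1–3 of the Appendix. They require a fixed nonsingular true model, bounded cluster sizes and random-effects covariates, and REML information of order $N$. The entries of the inactive columns are independent copies of a symmetric variable $z$ with unit variance and nonconstant square.

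Let $Z_{i0}$ contain the active columns of $Z_i$, and let $P_i$ be the $i$th diagonal block of $P$. Put

$$B_N=\sum_iZ_{i0}^T\{(\operatorname{tr}P_i)P_i+P_i^2\}Z_{i0},\qquad c_N=\sum_i\{(\operatorname{tr}P_i)^2+\operatorname{tr}P_i^2\},$$

$$a_N=\tfrac12c_N+\tfrac12(Ez^4-3)\sum_{t=1}^NP_{tt}^2.$$

These are expected informations, and Section A.3 shows that they have exact order $N$. For inactive indices $j<l$, define

$$u_{j0}=B_N^{1/2}D_{S_0,j}\in\mathbb R^s,\qquad u_{jj}=a_N^{1/2}D_{jj},\qquad u_{jl}=c_N^{1/2}D_{jl}.\tag{4}$$

For a set $T$ of $k$ inactive indices, $u_T\in\mathbb R^{\nu_k}$ collects the coordinates whose inactive indices all lie in $T$. We identify $T$, in increasing order, with $\{1,\dots,k\}$.

Let $\mathcal M(u)$ be the symmetric $k\times k$ matrix with diagonal entries $u_{jj}$ and off-diagonal entries $(a_N/c_N)^{1/2}u_{jl}$. Define the cone $\mathcal K_k=\{u:\mathcal M(u)\succeq0\}$ and the set

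$$\Omega_k=\{u\in\mathcal K_k:\ |u|=1,\ |u_A|^2\le|A|/k\ \text{ for all }A\subset\{1,\dots,k\}\}.\tag{5}$$

The inequalities say that no subgroup of effects carries more than its proportional share of the gain in likelihood. Let $m_k$ be the uniform probability on the unit sphere of $\mathbb R^{\nu_k}$, and put $\omega_k=m_k(\Omega_k)$. Then $\omega_1=1/2$. For fixed $k$, $\omega_k$ is bounded away from zero. Indeed, take $u_{j0}=0$, equal positive $u_{jj}$, and equal small positive $u_{jl}$. At this point $\mathcal M(u)\succ0$ and all inequalities for nonempty proper subsets are strict.

## 4. THEORETICAL RESULTS

**Theorem 1**—Let $X$ and $Z_1,\dots,Z_n$ be arbitrary nonrandom designs in the setting of Section 2.

**1a** There are $C$ and $N_0$, depending only on $v_-/v_+$, such that for $N\ge N_0$ and $M\ge1$, with probability at least $1-2N^{-M}$,

$$|\hat S|\le2s+12\kappa+6\sqrt M,\qquad \Delta(\hat\theta)\le C(s^2+\kappa^2+M)\log N.$$

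**1b** Let $\Delta_*$ be the infimum of $\Delta$ over all $\Theta_S$ with $S\not\supseteq S_0$ and $|S|\le8s+12$. Suppose that $s=o(\log N)$, that $\Delta_*/\{(s+1)^2\log N\}\to\infty$, and that $q\le N^{(1-\epsilon)(s+1)/2}$ for a fixed $\epsilon\in(0,1)$. Then $\Pr(\hat S=S_0)\to1$.

Part 1a needs no identifiability condition. Part 1b permits more than polynomially many candidates when $s$ grows. For fixed $s$, the next theorem shows that the exponent $(s+1)/2$ is the best possible.

**Theorem 2**—Under Assumptions 1–3, for every sequence $Q\ge1$,

$$\Pr(\hat S\ne S_0)=\{1+o(1)\}(1-e^{-Q\pi_N}),\qquad \pi_N=\tfrac12\Pr\{\chi^2_{s+1}>(s+1)\log N\}.$$

In particular, BIC is consistent if and only if $q=o(q_1)$, where $q_1=N^{(s+1)/2}(\log N)^{(1-s)/2}$.

The approximation has vanishing relative error, so it also gives the error rate when $q$ is fixed. To describe larger pools, define

$$\mu_k=\frac{\omega_k\,Q^k(k\log Q)^{\nu_k/2-1}}{k!\,\Gamma(\nu_k/2)\,N^{\nu_k/2}},\qquad \mu=\sum_{k\ge1}\mu_k,\qquad q_k=\Big(\frac N{\log N}\Big)^{(s+k)/2}\quad(k\ge2).\tag{6}$$

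We write $a\ll b$ when $a/b\to0$.

**Theorem 3**—Under Assumptions 1–3, the following hold.

**3a** If $Q\to\infty$ and $\kappa$ is bounded, then $\Pr(\hat S=S_0)=e^{-\mu}+o(1)$ and, for every fixed $k\ge1$,

$$\Pr(\hat S\supset S_0,\ |\hat S|=s+k)=(1-e^{-\mu})\frac{\mu_k}{\mu}+o(1).$$

**3b** If $q_k\ll q\ll q_{k+1}$ for a fixed $k\ge1$, then with probability tending to one $\hat S$ consists of $S_0$ and exactly $k$ inactive effects. If $\kappa\to\kappa_0<\infty$ and $2\kappa_0$ is not an integer, then

$$\Pr\{\hat S\supseteq S_0,\ |\hat S|=\max(s,\lfloor2\kappa_0\rfloor)\}\to1.$$

**3c** If $\kappa\to\infty$ and $\log q=o(N^{1/20})$, then $\Pr(\hat S\supseteq S_0)\to1$ and $|\hat S|/(2\kappa)\to1$ in probability.

Beyond the consistency threshold, the size of the selected model is thus governed by the size of the candidate pool. The first false effect enters through a Poisson transition. Later transitions are logistic in $\log q$: when $q\asymp q_k$ with $k\ge2$, there are either $k-1$ or $k$ false effects, with asymptotic odds $\mu_k/\mu_{k-1}$ in favor of $k$.

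**Theorem 4**—Under Assumptions 1–3, let $q_k\ll q\ll q_{k+1}$ for a fixed $k\ge1$. Let $\hat u$ be the coordinates (4) of $\hat D$ on $\hat S\setminus S_0$.

**4a** The bounded Lipschitz distance between the law of $\hat u/(2k\log q)^{1/2}$ and the uniform law on $\Omega_k$ tends to zero. (Set $\hat u=0$ if the number of false effects is not $k$.)

**4b** With probability tending to one, $\hat D_{\hat S\hat S}$ is positive definite.

**4c** If $k\ge2$, then with probability tending to one $\hat S$ excludes the inactive effect whose addition alone to $S_0$ increases $\ell^R$ the most.

By Theorem 4, checking for a singular fit will not expose the false effects. When $k\ge2$, their fitted correlations have nondegenerate limiting distributions, and forward selection started from $S_0$ leaves the BIC minimizer at its first step. The last theorem shows that the covariances are what keeps the selected model small.

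**Theorem 5**—Under Assumptions 1–3, suppose that $D_0$ is diagonal and only diagonal matrices are fitted, with penalty $(|S|+1)\log N$. If $\kappa$ is bounded and $\liminf\kappa>1/2$, then for some $c>0$ the selected model has at least $N^c$ effects with probability tending to one.

## 5. NUMERICAL EXAMPLES

The following values come from the asymptotic formulas, not from simulation.

**Example 1**—In a random-intercept model, $s=1$ and $\pi_N=1/(2N)$. BIC is consistent exactly when $q=o(N)$. With $q=N$ it finds the true model with limiting probability $e^{-1/2}\approx0.61$. With $q=N^{1.2}$ it adds exactly one false slope, and with $q=N^{1.7}$ exactly two.

**Example 2**—The first two simulation designs of Lin, Pang, and Jiang (2013) have $s=3$ and independent uniform noise covariates. Here $\pi_N=(1+2\log N)/(2N^2)$, and the consistency threshold is $N^2/\log N$. By comparison, when $V_0$ is known, a given inactive fixed effect lowers BIC with probability $\Pr(\chi_1^2>\log N)\asymp(N\log N)^{-1/2}$. At $N=150$ the two values are about $0.00024$ and $0.025$. This agrees in direction with the asymmetry they reported. Their error frequencies also reflect shrinkage and possible underfitting.

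## 6. REMARKS

The theorems concern the minimizer of (3) over all subsets. If BIC is used only to compare refitted models on a penalized path, its error probability is at most $\Pr(\hat S\ne S_0)$ plus the probability that the path misses $S_0$. We make no claim about the latter probability. Theorems 3 and 4 need not describe such a restricted search.

The limits may be approached slowly, because some neglected terms are smaller only by powers of $\log N$. The exponent $1/20$ in part 3c was chosen for convenience. Correlated noise covariates and growing clusters are covered by Theorem 1, but not by the exact results.

## APPENDIX: ASSUMPTIONS AND PROOFS

### A.1 Assumptions

**Assumption 1.** The integer $s$, the variance $\sigma_0^2>v_-$, and the positive definite active block $D_{00}$ of $D_0$ are fixed. The matrices $X$ and $Z_{i0}$ are nonrandom. The $n_i$ and the entries of $Z_{i0}$ are uniformly bounded, and $\sup_N\|V_0\|<v_+$.

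**Assumption 2.** For some $c>0$, all symmetric $s\times s$ matrices $H$, and all real $h$,

$$\|K^T\operatorname{diag}(Z_{i0}HZ_{i0}^T+hI)K\|_F^2\ge cN(\|H\|_F^2+h^2).$$

**Assumption 3.** The entries of the inactive columns are independent copies of a fixed bounded symmetric variable $z$, with $Ez^2=1$ and $Ez^4>1$. They are independent of the random effects and errors.

Unit variance is only a normalization, since (3) is invariant under rescaling of columns. For symmetric $A$,

$$\|K^TAK\|_F^2\ge\|V_0^{-1/2}AV_0^{-1/2}\|_F^2-2p\|A\|^2/v_-^2.$$

Hence, if the ordinary information for the true covariance parameters has order $N$, Assumption 2 holds for every $X$ with $p/N$ sufficiently small.

Constants $c,C$ may change from line to line. We use the Hanson–Wright inequality (Rudelson and Vershynin 2013) in the form

$$\Pr\{|Y^TAY-\operatorname{tr}A|>C(\|A\|_F\sqrt t+\|A\|t)\}\le2e^{-t}.\tag{A.1}$$

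### A.2 Arbitrary Designs

The first lemma uses standard chaining and peeling, as in Spokoiny (2012), while retaining the constant $1/2$ in the exponent.

**Lemma 1.** Let $\Theta$ be $\Theta_S$ or its subset with diagonal $D$, and let $d$ be its number of free parameters. For $\epsilon\in(0,1)$ there are $\delta,C>0$, depending only on $\epsilon$ and $\rho=v_-/v_+$, such that for all $t>0$,

$$\Pr\Big\{\sup_\Theta(L+\delta\Delta)\ge t\Big\}\le\exp\{Cd-(1-\epsilon)t/2\}.$$

*Proof.* The eigenvalues $\lambda_j$ of $U$ lie in $[\rho,1/\rho]$. With $\alpha=1-\epsilon/2$,

$$Ee^{\alpha L/2}=\exp\Big\{-\tfrac12\sum_j\varphi(\lambda_j)\Big\},\qquad \varphi(\lambda)=\alpha\log\lambda+\log(1-\alpha+\alpha/\lambda).$$

The function $\varphi$ is positive except at $1$, where it vanishes and has second derivative $\alpha(1-\alpha)$. Thus $\varphi(\lambda)\ge2\delta(\lambda-1)^2$ on $[\rho,1/\rho]$ for some $\delta\in(0,1)$. For $F=L+2\delta\Delta$, Markov's inequality gives, at each $\theta$,

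$$\Pr(F\ge t)\le e^{-\alpha t/2}.\tag{A.2}$$

For $\tau\ge t$, consider the convex set $\mathcal U_\tau=\{U(\theta):\theta\in\Theta,\ \Delta(\theta)\le\tau\}$ with the norm $\|A\|_\tau=\max(\|A\|,\|A\|_F/\sqrt\tau)$. It lies within distance $1/\rho$ of $I$, in an affine space of dimension at most $d+1$. For $\eta\in(0,1)$ and $j\ge0$, it therefore has a net $\mathcal N_j$ of mesh $\eta2^{-j}$ with at most $\{3\cdot2^j/(\rho\eta)\}^{d+1}$ points. We may assume $t\ge(d+1)\log\{6/(\rho\eta)\}$, since otherwise the lemma is trivial for large $C$. Then $|\mathcal N_j|\le e^{j\tau}$ for $j\ge1$.

Link each $U\in\mathcal N_j$ to a nearest $U'\in\mathcal N_{j-1}$. The centered part of $F(U)-F(U')$ is a centered quadratic form whose matrix satisfies $\|U'^{-1}-U^{-1}\|_\tau\le\rho^{-2}\eta2^{1-j}$. The gradient of $EF$ is $U^{-2}-U^{-1}+4\delta(U-I)$, of Frobenius norm at most $C\sqrt\tau$. The mean increment is therefore at most $C\eta2^{-j}\tau$. Apply (A.1) at level $2j\tau$ to every link and sum over $j$. Outside an event of probability $4e^{-\tau}$,

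$$\sup_{\mathcal U_\tau}F\le\max_{\mathcal N_0}F+C\eta\tau.$$

Choose $\eta$ so that $C\eta\le\min(\epsilon/2,\delta/4)$.

Suppose that $L+\delta\Delta\ge t$ at some point, and take the least $l\ge0$ for which it belongs to $\mathcal U_\tau$ with $\tau=2^lt$. If $l=0$, the maximum over the corresponding $\mathcal N_0$ is at least $\alpha t$. If $l\ge1$, then $\Delta>\tau/2$, and that maximum is at least $t+\delta\tau/4$. By (A.2), the probability in the lemma is at most

$$e^{Cd}\Big[e^{-\alpha^2t/2}+\sum_{l\ge1}e^{-\alpha(t+\delta2^lt/4)/2}\Big]+4\sum_{l\ge0}e^{-2^lt}.$$

Since $\alpha^2\ge1-\epsilon$, the lemma follows. ∎

*Proof of Theorem 1.* Apply Lemma 1 with $\epsilon=1/3$ to each set of size $r$, taking

$$t=3[r\log q+r+C\{f(r)+1\}+M\log N].$$

The failure probabilities sum to at most $\sum_{r\ge0}e^{-r}N^{-M}\le2N^{-M}$. Now let $r=|\hat S|$. Comparison with $S_0$ gives $L(\hat\theta)\ge\{f(r)-f(s)\}\log N$. For $N\ge N_0$ it follows that

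$$\frac{\delta\Delta(\hat\theta)}{\log N}+\frac{r^2}4\le f(s)+3r\kappa+3M+1.$$

The inequality $3r\kappa\le r^2/8+18\kappa^2$ now yields 1a.

Under the conditions of 1b, part 1a with $M=1$ gives $|\hat S|\le8s+12$ and $\Delta(\hat\theta)<\Delta_*$ with probability tending to one. Hence $\hat S\supseteq S_0$. A superset with $k\ge1$ extra effects can match or beat $S_0$ only if $\sup L\ge\nu_k\log N$. We have $\nu_k\ge k(s+1)$ and $f(s+k)+1\le(s+2)\nu_k$. Lemma 1, with $\epsilon/2$ in place of $\epsilon$, bounds the probability that any superset does so by

$$\sum_{k\ge1}q^k\exp\{C(s+2)\nu_k-(1-\epsilon/2)\nu_k(\log N)/2\}\le\sum_{k\ge1}N^{-\epsilon\nu_k/8}\to0.\qquad∎$$

### A.3 Approximation of the Restricted Likelihood

Assumptions 1–3 are now in force. The quantities $K$, $P$, and $Y$ do not involve the inactive columns, and Section A.2 applies conditionally on those columns. Put $x=N^{1/20}$ and assume in this subsection that $\log q=o(x)$. A probability is called *negligible* if it is $O(e^{-cx})$ for some $c>0$.

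Write $\tilde A=K^TAK$ and $\langle A,A'\rangle=\frac12\operatorname{tr}(PAPA')$. Let $z_{ij}$ be column $j$ of $Z_i$. For inactive $j\ne l$ and $g\in\mathbb R^s$, consider the three block diagonal matrices whose $i$th blocks are

$$z_{ij}g^TZ_{i0}^T+Z_{i0}gz_{ij}^T,\qquad z_{ij}z_{ij}^T-I,\qquad z_{ij}z_{il}^T+z_{il}z_{ij}^T.$$

Their blocks are centered and independent across clusters. Direct calculation shows that $E\langle A,A\rangle$ equals $g^TB_Ng$, $a_N$, and $c_N$, respectively. Expected inner products between different types, or different index sets, vanish by independence or by changing the sign of a column. Expected inner products with nonrandom matrices also vanish.

These informations are clearly $O(N)$. For lower bounds, let $|g|=1$ and $g_i=Z_{i0}g$. Apply Assumption 2 and $\operatorname{tr}\tilde A\ge\|\tilde A\|_F^2/\|\tilde A\|$ to $A=I$ and $A=\operatorname{diag}(g_ig_i^T)$. This gives $\operatorname{tr}P\ge cN$ and $\sum_ig_i^TP_ig_i\ge cN$. By Cauchy–Schwarz,

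$$c_N\ge2\sum_tP_{tt}^2\ge cN,\qquad a_N\ge\tfrac12(Ez^4-1)\sum_tP_{tt}^2\ge cN,\qquad g^TB_Ng\ge c\sum_i(g_i^TP_ig_i)^2\ge cN.$$

Given $\theta$, put $H=D_{S_0S_0}-D_{00}$ and $h=\sigma^2-\sigma_0^2+\sum_{j\notin S_0}D_{jj}$. Let $w_0$ be the coordinates of $\operatorname{diag}(Z_{i0}HZ_{i0}^T+hI)$ in a $\langle\cdot,\cdot\rangle$-orthonormal basis of the matrices of this form. With $u$ from (4) and $w=(w_0,u)$, we obtain

$$V(\theta)-V_0=\sum_ew_eA_e,\qquad E\langle A_e,A_{e'}\rangle=1\{e=e'\},\qquad\|A_e\|\le CN^{-1/2}.\tag{A.3}$$

The scores are $W_e=\frac12(Y^T\tilde A_eY-\operatorname{tr}\tilde A_e)$, and $W_T$ is the subvector matching $u_T$.

**Lemma 2.** Outside an event of negligible probability, $\max_e|W_e|\le C\sqrt x$ and, simultaneously for all $\theta$,

$$\big|\Delta(\theta)/2-|w|^2\big|\le C|w|_1^2(x/N)^{1/2},\tag{A.4}$$

$$L(\theta)=2w^TW-|w|^2+O(N^{-1/4})\quad\text{if }|w|_1\le x^{3/2}.\tag{A.5}$$

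*Proof.* Changing the inactive covariates of one cluster changes $A_e$ by a matrix of bounded rank and norm $O(N^{-1/2})$. It thus changes $\langle A_e,A_{e'}\rangle$ by $O(1/N)$. By the bounded differences inequality, this inner product is within $C(x/N)^{1/2}$ of its mean except with probability $2e^{-x}$. With the same failure probability, (A.1) gives each of

$$|W_e|\le C\sqrt x,\qquad|Y^T\tilde A_e\tilde A_{e'}Y-\operatorname{tr}(\tilde A_e\tilde A_{e'})|\le C(x/N)^{1/2}.$$

There are $O(q^4)$ pairs, so all these bounds and $|Y|^2\le2N$ hold outside an event of negligible probability. This proves (A.4). For $A=V(\theta)-V_0$, expanding (2) gives

$$L=2w^TW-\Delta/2-(Y^T\tilde A^2Y-\operatorname{tr}\tilde A^2)+O(N\|\tilde A\|^3).$$

The error in (A.5) is therefore $O\{|w|_1^2(x/N)^{1/2}+|w|_1^3N^{-1/2}\}=O(x^{9/2}N^{-1/2})$. ∎

Let $\Pi$ denote projection onto $\mathcal K_k$, and define the gain

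$$G(T)=\max_{\Theta_{S_0\cup T}}L-\max_{\Theta_{S_0}}L.$$

**Lemma 3.** For every fixed $M$, $\Pr(\hat S\not\supseteq S_0)=O(N^{-M})$. For every fixed $R$, outside an event of negligible probability, all inactive sets with $1\le|T|\le R$ satisfy

$$G(T)=|\Pi W_T|^2+O(N^{-1/4}),$$

and every maximizer over $\Theta_{S_0\cup T}$ has $u_T=\Pi W_T+O(N^{-1/8})$ and $H=o(1)$.

*Proof.* If $|S|\le x$, then $|w|_1^2\le Cx^2|w|^2$ on $\Theta_S$, and (A.4) gives $\Delta\ge|w|^2$ for large $N$. If $S$ also omits an active effect, then $\|H\|_F\ge c$, and Assumption 2 gives $\Delta\ge cN$. Theorem 1a excludes such an $\hat S$, proving the first claim.

For the second, apply Lemma 1 with $t=x$ to all $T$ with $|T|\le R$, including $T=\emptyset$. A maximizer has $L\ge0$, so it has $\Delta\le Cx$ and $|w|\le C\sqrt x$. On any ball of this order, (A.5) applies, $H=o(1)$, and the constraints involving $v_\pm$ are slack. The constraint $D\succeq0$ becomes

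$$D_{TT}\succeq D_{TS_0}D_{S_0S_0}^{-1}D_{S_0T},\tag{A.6}$$

whose right side is $O(x/N)$. Every feasible point has $u_T\in\mathcal K_k$. Conversely, any point of the ball with $u_T\in\mathcal K_k$ becomes feasible after $O(xN^{-1/2})$ is added to each $u_{jj}$. This changes the quadratic in (A.5) by $O(x^{3/2}N^{-1/2})$.

For $u\in\mathcal K_k$,

$$2u^TW_T-|u|^2\le|\Pi W_T|^2-|u-\Pi W_T|^2,$$

with equality at $u=\Pi W_T$. The maximum over $w_0$ is the same for every $T$ and cancels from $G(T)$. The maximizer of the quadratic has norm $O(\sqrt x)$ by Lemma 2, so both approximations follow. ∎

We next use a consequence of Zaitsev (1987, Theorem 1.1). Let $\xi$ be a sum of independent centered vectors in a fixed dimension, each of norm at most $\tau$, and let $\xi'$ be centered Gaussian with the same covariance. For every Borel set $B$ with $\lambda$-neighborhood $B^\lambda$,

$$\Pr(\xi\in B)\le\Pr(\xi'\in B^\lambda)+Ce^{-c\lambda/\tau},$$

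and the same holds with $\xi$ and $\xi'$ interchanged. The constants depend only on the dimension.

Write $\Pr_Y$ for probability conditional on $Y$. Given $Y$, the vector $W_T$ depends only on the columns in $T$.

**Lemma 4.** Fix $k$, let $\gamma$ be standard normal in $\mathbb R^{\nu_k}$, and put $\lambda=N^{-1/4}$. For $Y$ outside a set of negligible probability, all $|T|=k$ and all Borel sets $B$ satisfy

$$\Pr\nolimits_Y(W_T\in B)\le\Pr(\gamma\in B^\lambda)+Ce^{-cx},\qquad\Pr(\gamma\in B)\le\Pr\nolimits_Y(W_T\in B^\lambda)+Ce^{-cx}.$$

*Proof.* Let $r=KY$, with cluster blocks $r_i$, and let $A_{e,i}$ be the blocks of $A_e$. Then

$$W_e=\tfrac12\sum_i\operatorname{tr}\{(r_ir_i^T-P_i)A_{e,i}\}.$$

Outside an event of negligible probability, $\max_i|r_i|^2\le x$. Given such a $Y$, the vector $W_T$ is a sum of independent centered vectors of norm at most $CxN^{-1/2}$.

Its conditional covariance $\Sigma(Y)$ is the same for all $T$ of size $k$, and $E\Sigma=I$ by (A.3). Each entry has the form $N^{-1}\sum_i\psi_i(r_i)$, where the $\psi_i$ are polynomials of degree at most four with bounded coefficients. Since $\|K\|\le C$, the Gaussian Poincaré inequality bounds its variance by $C/N$. A Gaussian polynomial of degree at most four deviates from its mean by $t$ standard deviations with probability at most $Ce^{-c\sqrt t}$ (Janson 1997, Theorem 6.7). Hence $\|\Sigma-I\|\le Cx^2N^{-1/2}$ outside an event of negligible probability.

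On $|\gamma|^2\le x$ we then have $|(\Sigma^{1/2}-I)\gamma|\le\lambda/2$. Zaitsev's bound at radius $\lambda/2$ completes the proof. ∎

The length and direction of $\gamma$ are independent, and

$$\Pr(\chi_\nu^2>t)\sim(t/2)^{\nu/2-1}e^{-t/2}/\Gamma(\nu/2).\tag{A.7}$$

Let $t\to\infty$ with $t=O(\log N)$. Changing $\sqrt t$ by $N^{-1/4}$ changes $t$ by $o(1)$. For any subset $B$ of the sphere with $m_k$-null boundary, Lemma 4 therefore gives, uniformly in the permitted $Y$,

$$\Pr\nolimits_Y(|W_T|^2>t,\ W_T/|W_T|\in B)=\{m_k(B)+o(1)\}\Pr(\chi^2_{\nu_k}>t).\tag{A.8}$$

### A.4 Proof of Theorem 2

First suppose that $Q\pi_N\le2\log N$, so that $\kappa$ is bounded. The cone $\mathcal K_1$ is a half-space. Thus $|\Pi\gamma|^2$ is an equal mixture of $\chi_s^2$ and $\chi_{s+1}^2$, as in Stram and Lee (1994). By (A.7), its tail at $\nu_1\log N+o(1)$ is asymptotic to $\pi_N$.

The map $u\mapsto|\Pi u|$ is 1-Lipschitz, and the vectors $W_{\{j\}}$ are conditionally independent. By Lemmas 3 and 4, the probability that some single addition lowers BIC is

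$$1-[1-\{1+o(1)\}\pi_N]^Q+O(e^{-cx})=\{1+o(1)\}(1-e^{-Q\pi_N}).$$

The same holds if ties are included. This proves the lower bound.

By Theorem 1a and Lemma 3, there is a fixed $R$ such that $S_0\subseteq\hat S$ and $|\hat S|\le s+R$, except with probability $o(\pi_N)$. Let $2\le k\le R$. Since $\nu_k=k\nu_1+k(k-1)/2$, Lemma 3 and (A.8) bound the probability that some $T$ of size $k$ has $G(T)\ge\nu_k\log N$ by

$$Q^kN^{-\nu_k/2+o(1)}\le Q\pi_NN^{-1/2+o(1)}=o(1-e^{-Q\pi_N}).$$

This proves the upper bound.

If $Q\pi_N>2\log N$, apply the lower bound to the first $\lceil(\log N)/\pi_N\rceil$ inactive columns. Both sides of the assertion then tend to one. Finally, $\pi_N\asymp1/q_1$ by (A.7). ∎

### A.5 Joint Extremes Across Model Sizes

Suppose that $Q\to\infty$ and $\kappa$ is bounded. It suffices to argue along subsequences on which $a_N/c_N$ converges to a positive finite limit. In this subsection $\mathcal M$, $\Omega_k$, and $\omega_k$ refer to that limit. This changes each $\mu_k$ by a factor $1+o(1)$.

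Put $t_k=2\log\mu_k+\nu_k\log N$. By (6) and (A.7), $t_k\sim2k\log Q$ and

$$\binom Qk\omega_k\Pr(\chi^2_{\nu_k}>t_k+2\eta)\to e^{-\eta}\qquad(\eta\in\mathbb R).\tag{A.9}$$

Let $T_k$ maximize $G(T)$ over $|T|=k$, and write $\xi_T=W_T/|W_T|$.

**Lemma 5.** For fixed $R$, the variables $\{G(T_k)-t_k\}/2$ and $\xi_{T_k}$, $1\le k\le R$, converge jointly in law to $2R$ independent variables. The former have standard Gumbel limits, and the latter have uniform limits on $\Omega_k$.

*Proof.* On the unit sphere define

$$\phi_k(u)=\min\Big[\lambda_{\min}\{\mathcal M(u)\},\ \min_{\emptyset\ne A\subsetneq\{1,\dots,k\}}(|A|/k-|u_A|^2)\Big],$$

so that $\Omega_k=\{\phi_k\ge0\}$. The function $\phi_k$ is continuous. Its level sets near zero are $m_k$-null, because they are empty or lie in zero sets of polynomials that do not vanish identically on the sphere. To each $T$ of size $k\le R$ attach the point $(k,\eta_T,\xi_T)$, where $\eta_T=(|W_T|^2-t_k)/2$. Fix $\eta_0\in\mathbb R$ and a small $\epsilon>0$.

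*Step 1: Poisson convergence in the interior.* Condition on a $Y$ permitted by Lemma 4 for all sizes up to $2R$. Let $\mathcal A$ be a finite union of product sets with null boundaries, contained in $\{\eta>\eta_0,\ \phi_k>\epsilon\}$. Let $I_T$ indicate that the point of $T$ lies in $\mathcal A$. By (A.8) and (A.9), $E_YI_T=O(Q^{-|T|})$, and $\sum_TE_YI_T$ converges to the measure of $\mathcal A$ under the intensities

$$e^{-\eta}\,d\eta\,m_k(du)/\omega_k,\qquad1\le k\le R.\tag{A.10}$$

Each $I_T$ is conditionally independent of the family $\{I_{T'}:T'\cap T=\emptyset\}$. By Arratia, Goldstein, and Gordon (1989, Theorem 1), the total variation distance from $\sum_TI_T$ to a Poisson variable with the same mean is at most a constant times

$$\sum_{T\cap T'\ne\emptyset}E_YI_T\,E_YI_{T'}+\sum_{T\cap T'\ne\emptyset,\ T\ne T'}E_Y(I_TI_{T'}).$$

The first sum is $O(1/Q)$. In the second, put $A=T\cap T'$ and label the sets so that $A\ne T$. Then $k=|T|\ge2$. If $I_TI_{T'}=1$, we have $|W_A|^2\le(|A|/k-\epsilon)|W_T|^2$. The coordinates shared by $W_T$ and $W_{T'}$ are exactly those of $W_A$. For large $N$, therefore,

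$$|W_{T\cup T'}|^2\ge|W_T|^2+|W_{T'}|^2-|W_A|^2\ge2(|T\cup T'|+\epsilon)\log Q.$$

By (A.8), this event has probability at most $Q^{-|T\cup T'|-\epsilon+o(1)}$. There are $O(Q^j)$ pairs with a union of size $j$, so the second sum tends to zero. This argument includes nested sets of different sizes.

Thus the mean counts and the probabilities of no points converge for all such $\mathcal A$. By Kallenberg's criterion, the points in $\{\eta>\eta_0,\ \phi_k>\epsilon\}$ converge to independent Poisson processes with intensities (A.10). The estimates are uniform in $Y$, so the convergence also holds unconditionally.

*Step 2: The remaining sets.* By (A.8) and a union bound, with probability tending to one,

$$|W_A|^2\le2|A|\log Q+(\log Q)^{1/2}\quad\text{for all }1\le|A|\le R.$$

On this event and that of Lemma 3, consider any $T$ of size $k$ with $G(T)>t_k+2\eta_0$. Both $|W_T|^2$ and $|\Pi W_T|^2$ equal $\{2k+o(1)\}\log Q$. Hence $\xi_T$ is within $o(1)$ of $\mathcal K_k$, and $|(\xi_T)_A|^2\le|A|/k+o(1)$ for every $A\subset T$. Consequently $\phi_k(\xi_T)\ge-\epsilon$ and $\eta_T>\eta_0-1$ for large $N$.

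The conditional expected number of sets with $\eta_T>\eta_0-1$ and $|\phi_k(\xi_T)|\le\epsilon$ tends to $e^{1-\eta_0}m_k\{|\phi_k|\le\epsilon\}/\omega_k$, which vanishes as $\epsilon\to0$. If instead $\phi_k(\xi_T)>\epsilon$, then $\Pi W_T=W_T$ for large $N$, and $\{G(T)-t_k\}/2=\eta_T+o(1)$.

Let $N\to\infty$, then $\epsilon\to0$, and then $\eta_0\to-\infty$. The maximizers converge to the highest points of independent Poisson processes with intensities (A.10) on $\mathbb R\times\Omega_k$. Each highest point is unique, with a Gumbel height and an independent uniform mark. ∎

### A.6 Proofs of Theorems 3–5

*Proof of 3a and 3b.* Take a fixed $R\ge s+12\sup\kappa+6$ that also exceeds the $k$ under consideration. By Theorem 1a and Lemma 3, with probability tending to one $\hat S=S_0\cup T_j$, where $j$ maximizes $G(T_j)-\nu_j\log N$ over $0\le j\le R$. The value at $j=0$ is zero, and for $j\ge1$,

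$$\tfrac12\{G(T_j)-\nu_j\log N\}=\log\mu_j+\tfrac12\{G(T_j)-t_j\}.$$

The event that a given $j$ wins is a convex polyhedron in the centered maxima. Weak convergence to a law with a density is uniform over convex sets (Ranga Rao 1962). By Lemma 5, we may therefore replace the last term by $-\log E_j$, with independent unit exponentials $E_j$.

The variables $E_j/\mu_j$ are exponential with rates $\mu_j$. The winner is zero if they all exceed one, and is otherwise the index of their minimum. This gives 3a with $\mu$ replaced by $\sum_{j\le R}\mu_j$. A gamma density with shape at least one is bounded by one, so $\mu_j\le Q^{2j}N^{-\nu_j/2}$ for $j\ge2$. Hence $\sum_{j>R}\mu_j\to0$, and the replacement changes the probabilities by $o(1)$.

If $q_k\ll q\ll q_{k+1}$, then $\log Q\asymp\log N$. By (6), $\mu_1\asymp q/q_1$ and $\mu_j/\mu_{j-1}\asymp q/q_j$ for $2\le j\le R$. Thus $\mu_k\to\infty$ and $\mu_k/\mu\to1$, which proves the first claim of 3b. The second follows from the first if $2\kappa_0>s+1$, and from Theorem 2 otherwise. ∎

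*Proof of Theorem 4.* With probability tending to one, $\hat S\setminus S_0=T_k$. Lemmas 3 and 5 give $\hat u/(2k\log q)^{1/2}=\xi_{T_k}+o_p(1)$, proving 4a.

The limiting probability of $\phi_k(\xi_{T_k})>\epsilon$ tends to one as $\epsilon\to0$. On this event, the smallest eigenvalue of $\hat D_{T_kT_k}$ is at least $c\epsilon(\log N/N)^{1/2}$, while the right side of (A.6) is $O_p(\log N/N)$. This proves 4b. On the same event, if $k\ge2$, each $j\in T_k$ satisfies

$$G(\{j\})\le|W_{\{j\}}|^2+o_p(1)\le2\{1-k\epsilon+o_p(1)\}\log Q.$$

Since $G(T_1)=\{2+o_p(1)\}\log Q$, part 4c follows. ∎

The two remaining claims use the same construction.

**Lemma 6.** Suppose that $\log q=o(x)$, $k\ge1$, $\zeta>0$, $k\zeta\le x^{3/2}$, and $Q\Pr\{N(0,1)>\zeta+1\}/k\to\infty$. With probability tending to one, there is a feasible $\theta$ that adds $k$ uncorrelated effects to $D_0$ and has $L(\theta)\ge k\zeta^2-1$.

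*Proof.* By Lemma 4, the number of inactive $j$ with $W_{jj}\ge\zeta$ is conditionally binomial, and its mean divided by $k$ tends to infinity. With probability tending to one we can thus choose $k$ such indices. Set $u_{jj}=\zeta$ on them and set all other coordinates of $w$ to zero. Then $D\succeq0$, $\sigma^2=\sigma_0^2+o(1)$, and $\|V(\theta)-V_0\|=o(1)$, so $\theta$ is feasible. Apply (A.5). ∎

*Proof of 3c.* Lemma 3 gives $\hat S\supseteq S_0$ with probability tending to one. Fix $\epsilon\in(0,1)$. By Lemma 1 and a union bound, with probability tending to one every inactive set $T$ satisfies

$$\max_{\Theta_{S_0\cup T}}L\le(2+\epsilon)(|T|+1)\log q+C(|T|+1)^2.$$

Lemma 6 applies with $k=\lceil2\kappa\rceil$ and $\zeta^2=(2-\epsilon)\log q$. Write $|\hat S|-s=\lambda\kappa$, where $\lambda\le13$ with probability tending to one by Theorem 1a. Compare $\hat S$ with the model from Lemma 6 and divide by $\kappa^2\log N$. This gives

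$$(2+\epsilon)\lambda-\lambda^2/2\ge2-2\epsilon-o(1).$$

Hence $(\lambda-2)^2\le30\epsilon+o(1)$, and $\epsilon$ is arbitrary. ∎

*Proof of Theorem 5.* Choose $\epsilon\in(0,1/5)$ with $\kappa\ge1/2+\epsilon$ for large $N$. Apply Lemma 6 with $\zeta^2=(1+\epsilon)\log N$ and $k=\lfloor N^{\epsilon/4}\rfloor$. It yields a diagonal model $S$ with

$$L-|S|\log N\ge(k\epsilon-s)\log N-1.$$

By Lemma 1 and a union bound, with probability tending to one every diagonal model of size $r$ has $\sup L\le C(r+1)\log N$. The minimizer must therefore have $r\ge ck$. ∎
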